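# One-Parameter Families of Optimization Problems: The Quadratic Index without Genericity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jongen, Jonker, and Twilt determined how the quadratic (Morse) index changes in a generic one-parameter family of equality constrained problems. We determine how much of their theorem survives without genericity. We consider $C^2$ data and a generalized critical point which is isolated at its own parameter value and has only nondegenerate neighbors. No constraint qualification is assumed at that point. With equality constraints only, fewer than the number of variables, the half-branches of critical points that meet there can be divided into pairs, each obeying one of the three generic index rules or a fourth rule. If there is at least one constraint, every collection of such pairs occurs with polynomial data. For inequality constraints, no comparable description exists in general. If the number of variables exceeds the number of equalities by at least seven, then, for a suitable fixed number of inequalities, it is undecidable which collections of half-branches occur.

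**Key Words.** Parametric optimization, generalized critical points, quadratic index, bifurcation, Morse relations, undecidability.

## 1. Introduction

Let $I,J$ be finite index sets, put $m=|I|$, and assume throughout that $d:=n-m\ge1$. Given $f,h_i,g_j\in C^2(\mathbb R^{n+1},\mathbb R)$, we consider, for real $t$, the problem

$$P(t):\quad\text{minimize } f(\cdot,t)\text{ on } M(t)=\{x\in\mathbb R^n\mid h_i(x,t)=0,\ g_j(x,t)\ge0,\ i\in I,\ j\in J\}.\tag{1}$$

The active set of a feasible point is $J_0(x,t)=\{j\in J\mid g_j(x,t)=0\}$. The next two definitions are taken from Ref. 1.

**Definition 1.1.** A point $x\in M(t)$ is a *generalized critical point* (g.c. point) if the vectors $D_xf$, $D_xh_i$, $D_xg_j$, $i\in I$, $j\in J_0(x,t)$, are linearly dependent. We write $\Sigma$ for the closed set of all such pairs $(x,t)$. A g.c. point is a *critical point* if the constraint gradients in this list are linearly independent (LICQ).

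**Definition 1.2.** At a critical point, write $D_xf=\sum\lambda_iD_xh_i+\sum_{j\in J_0}\mu_jD_xg_j$. Restrict the Hessian of $f-\sum\lambda_ih_i-\sum\mu_jg_j$ with respect to $x$ to the common kernel of these constraint gradients. The point is *nondegenerate* if this form is nonsingular and no $\mu_j$ vanishes. The number of negative eigenvalues of the form is then the *quadratic index* QI. A nondegenerate critical point with all $\mu_j>0$ is a *Kuhn–Tucker point*.

For $J=\emptyset$, Jongen, Jonker, and Twilt (Ref. 1) proved that, for an open and dense set of $C^3$ data, $\Sigma$ is a curve with three types of points. At a point of Type 1, the curve crosses the parameter value and keeps its index $\alpha$. At a point of Type 2, it turns back and the index becomes $\alpha\pm1$. At a point of Type 3, LICQ fails, the curve turns back, and the index becomes $d-\alpha$. Ref. 2 extends the classification to five types in the presence of inequalities.

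We ask how far the index theorem of Ref. 1 can be freed from genericity. Something new does happen.

**Example 1.1.** Let $n\ge3$, and minimize $x_n$ subject to

$$x_1^3-x_1x_n+x_2^2+\dots+x_{n-1}^2=t.$$

For each $t$ there is exactly one g.c. point, namely $(s,0,\dots,0,3s^2)$ with $t=-2s^3$. It is a nondegenerate local minimizer for $t<0$, and it has index $n-2$ for $t>0$. Thus the index jumps, although $\Sigma$ neither turns back nor bifurcates.

For equality constraints, we shall see that one further rule, which covers this example, accounts for all isolated singularities in the sense of Definition 2.1 below. This includes singularities of infinite codimension, with any number of branches. We shall also see that the step from Ref. 1 to Ref. 2 has no counterpart at this level of generality when $d\ge7$.

Earlier results assume a constraint qualification or bound the codimension. Under LICQ, with $J=\emptyset$, the indices near an isolated critical point obey the local Morse relations (Ref. 3), and every jump of the index along a branch forces bifurcation (see Ref. 4, Proposition 4.4, and the literature quoted there). Kojima and Hirabayashi (Ref. 5) study Kuhn–Tucker points under the Mangasarian–Fromovitz condition. Jiang, He, Hong, and Zhang (Ref. 6) obtain invariants of families that are regular at every parameter value.

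Closest to our question is the work of Tiahrt and Poore (Ref. 7), who allow LICQ to fail and describe the branches at singularities of the lowest codimensions. Ref. 8 classifies constraint germs of low codimension. Example 1.1 is a Whitney cusp in special position, and we claim no novelty for this single model. To our knowledge, the completeness of the four rules and the obstruction to such a list for inequalities are new.

Several ideas in the proofs are borrowed. We surround the singular point by a tube, as Milnor does (Ref. 9), and count critical points of a circle-valued function in the spirit of Novikov (Ref. 10). The polynomial examples use an algebraic collapse of the kind employed by Akbulut and King (Ref. 11). The passage from groups to manifolds goes back to Markov (Ref. 12).

## 2. Statement of the Theorems

**Definition 2.1.** A point $(\bar x,\bar t)\in\Sigma$ is a *star point* if there are a closed ball $U$ centered at $\bar x$ and an $\epsilon>0$ such that:

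(S1) $\bar x$ is the only g.c. point of $P(\bar t)$ in $U$;

(S2) for $0<|t-\bar t|<\epsilon$, every g.c. point of $P(t)$ in $U$ is a nondegenerate critical point.

No regularity is required at $(\bar x,\bar t)$ itself. The points of Types 1, 2, 3 are star points.

Since $\Sigma$ is closed, the g.c. points in $U$ tend to $\bar x$ as $t\to\bar t$. By the implicit function theorem, for $t$ near $\bar t$ they form finitely many graphs over $t<\bar t$ and over $t>\bar t$. We call these the left and right *half-branches*. The *type* of a half-branch consists of its side, its active set, the signs of its multipliers $\mu_j$, and its quadratic index. These data are constant along it.

For fixed $n,I,J$ there are finitely many types. A *pattern* assigns a nonnegative integer to each type. The pattern of a star point counts its half-branches.

**Definition 2.2.** Let $J=\emptyset$. A pattern is *admissible* if its half-branches can be divided into pairs such that each pair, with indices $\alpha,\alpha'$, obeys one of the following rules.

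| Rule | Sides | Indices | Generic model |
|---|---|---|---|
| (R1) | opposite | $\alpha'=\alpha$ | Type 1 |
| (R2) | equal | $\alpha'=\alpha\pm1$ | Type 2 |
| (R3) | equal | $\alpha+\alpha'=d$ | Type 3 |
| (R4) | opposite | $\alpha+\alpha'=d\pm1$ | none |

**Theorem 2.1. (Pairing).** Let $J=\emptyset$. For $C^2$ data, the pattern of every star point is admissible.

**Theorem 2.2. (Realization).** Let $J=\emptyset$ and $m\ge1$. Every admissible pattern is the pattern of a star point of a family with polynomial data. The objective and all constraints but one can be chosen linear.

The pairing is numerical: two paired half-branches need not form a smooth curve. It can also be written as a set of Morse relations. Let $c_k^-$ and $c_k^+$ count the left and right half-branches of index $k$, and put

$$e_k=c_k^++c_{d-k}^-,\qquad a_{-1}=0,\qquad a_k=e_k-e_{d-k}-a_{k-1},\qquad 0\le k\le d.$$

Then the pattern is admissible if and only if

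$$\sum_k e_k\text{ is even},\qquad a_d=0,\qquad e_k\ge\max(a_k,0)+\max(a_{k-1},0)\ \text{ for all }k.\tag{2}$$

**Corollary 2.1. (Quadratic Index).** Let $J=\emptyset$, with $C^2$ data.

(a) If a star point has exactly two half-branches, and they lie on the same side, then their indices are related as at a point of Type 2 or Type 3.

(b) Let $x(t)$ be a continuous curve of g.c. points, nondegenerate of index $\alpha$ for $t<\bar t$ and of index $\alpha'$ for $t>\bar t$. If

$$\alpha'\notin\{\alpha,\ d-1-\alpha,\ d+1-\alpha\},\tag{3}$$

then every neighborhood of $(x(\bar t),\bar t)$ contains points of $\Sigma$ off the curve. For $m\ge1$, every pair $\alpha,\alpha'\in\{0,\dots,d\}$ violating (3) occurs, with polynomial data, without such a bifurcation.

Thus, for $J=\emptyset$ and $m\ge1$, the patterns that occur are the sums of finitely many elementary ones. We now admit inequalities. Put $\mathbb N=\{0,1,2,\dots\}$.

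**Theorem 2.3. (Universality).** Fix $n$ and $I$ with $d\ge7$, and let $H\subset\mathbb N$ be recursively enumerable. There are a finite set $J$ and patterns $\Pi_0,\Pi_1$ such that, for every $N\in\mathbb N$:

(a) if $N\in H$, then $\Pi_0+N\Pi_1$ is the pattern of a star point of a family with polynomial data;

(b) if $N\notin H$, then $\Pi_0+N\Pi_1$ is not the pattern of a star point of any family with $C^2$ data.

Taking $H$ nonrecursive, we obtain fixed $n,I,J$ for which no algorithm decides whether a pattern occurs. In particular, no finite list of elementary patterns generates those that occur.

## 3. Proof of the Theorems

Smooth means $C^\infty$. A *regular set* is a compact subset $E$ of a smooth manifold which is defined, in a neighborhood of itself, by finitely many smooth inequalities $g_j\ge0$ satisfying LICQ on $E$. Put $E_S=\{x\in E\mid g_j(x)=0,\ j\in S\}$. The components of the sets $E_S$ are the *faces* of $E$, and they are again regular sets. Faces of dimension zero and one are *corners* and *edges*.

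Definitions 1.1 and 1.2 apply to smooth functions on $E$ with values in $\mathbb R$ or $\mathbb R/\mathbb Z$. Every corner is a critical point.

We first replace a star point by a compact object, and then treat the cases $J=\emptyset$ and $J\ne\emptyset$.

**Lemma 3.1.** For every star point there are a $d$-dimensional regular set $L$, with constraints indexed by $J\cup\{*\}$, and a smooth map $\theta:L\to\mathbb R/\mathbb Z$ with the following properties.

(a) The tangent bundle of $L$ is stably trivial.

(b) The critical points of $\theta$ are nondegenerate and have distinct values. The constraint $*$ is active at none of them.

(c) They correspond bijectively to the half-branches. A right half-branch keeps its active set, signs, and index. For $J=\emptyset$, a left half-branch of index $\alpha$ gives a point of index $d-\alpha$.

Moreover, if $J=\emptyset$, the number of half-branches is even.

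**Proof.** Let the star point be the origin, with $f(0,0)=0$. For $S\subset J$, consider the points $x\ne0$ of $M(0)\cap\operatorname{int}U$ with $f(x,0)=0$ and active set $S$. By (S1), they form a $C^2$ manifold.

For almost every $a$, the function $\|x-a\|^2$ has only nondegenerate critical points on these manifolds. This is Sard's theorem for the endpoint map of the normal bundle, a $C^1$ map between manifolds of equal dimension. There are then only countably many critical values. So we can choose a ball $U_0=\{g_*\ge0\}\subset\operatorname{int}U$, where $g_*=r^2-\|x-a\|^2$, which has $0$ in its interior and whose boundary is transversal to all these manifolds.

By compactness, we can choose first $\eta>0$ and then $\delta>0$ such that:

(i) at all feasible $(x,t)$ with $x\in\partial U_0$, $|t|\le\delta$, $|f|\le2\eta$, the $x$-gradients of $f$, of the $h_i$, and of the active $g_j$, including $g_*$, are independent;

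(ii) every g.c. point in $U_0\times[-\delta,\delta]$ satisfies $x\notin\partial U_0$ and $|f|<\eta$;

(iii) those with $t=\pm\delta$ are nondegenerate and correspond, with their types, to the half-branches.

These properties persist under $C^2$-small perturbations. Hence we may assume that the data are smooth and that the points in (iii) have distinct objective values. If $J=\emptyset$, we may also assume that the data are generic in the sense of Ref. 1, Theorems 2.1 and 2.2. Then $\Sigma\cap(U_0\times[-\delta,\delta])$ is a compact one-dimensional manifold whose boundary consists of the points in (iii). Their number is therefore even.

Take a smooth simple closed curve $\Gamma$ in the rectangle $|t|\le\delta$, $|u|\le2\eta$, which meets the strip $|u|\le\eta$ exactly in the two segments $t=\pm\delta$. Parametrize it by $\mathbb R/\mathbb Z$, with $u$ increasing on the right segment. Put

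$$L=\{(x,t)\mid x\in M(t)\cap U_0,\ (t,f(x,t))\in\Gamma\},$$

and let $\theta$ be the parameter of $(t,f(x,t))$.

At a point of $L$ not listed in (iii), the functions $t,f,h_i$ and the active $g_j$ are part of a coordinate system. So $L$ is regular there, and the point is not critical for $\theta$. Near a point listed in (iii), $L$ is $M(\pm\delta)\times\{\pm\delta\}$, and $\theta$ is a function of $\pm f$ with positive derivative. This proves (b) and (c). Finally, $L$ has codimension zero in the regular zero set of $(h,\gamma(t,f))$, where $\gamma$ is a defining function of $\Gamma$. This proves (a). □

### Case 1. $J=\emptyset$

**Proof of Theorem 2.1.** By Lemma 3.1(c), rules (R1)–(R4) say that the indices $k,k'$ of the corresponding critical points of $\theta$ satisfy

$$|k-k'|=1\quad\text{or}\quad k+k'=d.\tag{4}$$

Cut $L$ along regular levels $F_0,F_1,\dots,F_r=F_0$ into pieces containing one critical point each. Let $X$ be the piece between $F_{l-1}$ and $F_l$, with a point of index $k$. Since $\theta|_{\partial L}$ has no critical points, Morse theory gives homotopy equivalences

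$$F_{l-1}\cup(k\text{-cell})\simeq X\simeq F_l\cup((d-k)\text{-cell}).\tag{5}$$

Let $b_q$ denote the rational Betti numbers. Passing from $F_{l-1}$ to $X$ raises $b_k$ by one or lowers $b_{k-1}$ by one. Passing from $X$ to $F_l$ lowers $b_{d-k}$ by one or raises $b_{d-k-1}$ by one.

Call $q$ *low* if $2q\le d-2$. The two degrees affected add up to at least $d-2$. They are both low only if both equal $k-1=(d-2)/2$, and then the two changes cancel. So the step from $F_{l-1}$ to $F_l$ changes at most one low Betti number, by one unit. It does change one if $|2k-d|>1$. Furthermore,

$$\text{raising }b_q\text{ requires }k\in\{q,\,d-1-q\},\qquad\text{lowering }b_q\text{ requires }k\in\{q+1,\,d-q\}.\tag{6}$$

Since $F_r=F_0$, each low Betti number is raised as often as it is lowered. Pair the corresponding critical points. By (6), these pairs satisfy (4).

The remaining points have $|2k-d|\le1$. If $d$ is even, they all have index $d/2$, and their number is even by Lemma 3.1. So they can be paired too.

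If $d$ is odd, (5) gives $\chi(F_l)-\chi(F_{l-1})=2(-1)^k$. Hence $\sum(-1)^k=0$ over all critical points. Each pair already formed contributes zero. So the indices $(d-1)/2$ and $(d+1)/2$ remain equally often, and we pair them with each other. □

To verify (2), suppose that a pairing contains $x_k$ pairs $(k,k+1)$, and put $x_{-1}=x_d=0$. The numbers $e_k-x_k-x_{k-1}$ are nonnegative and invariant under $k\mapsto d-k$. Hence $x_k-x_{d-1-k}=a_k$, and (2) follows.

Conversely, $a_d=0$ implies $a_{d-1-k}=-a_k$. If (2) holds, form $\max(a_k,0)$ pairs $(k,k+1)$ for each $k$. The remaining numbers are nonnegative, symmetric, and of even sum. So the remaining points form pairs $(k,d-k)$.

**Proof of Theorem 2.2.** We use $m-1$ constraints to set $m-1$ variables equal to zero. Thus we may assume $m=1$. Write $x=(y,u)\in\mathbb R^d\times\mathbb R$, and minimize $u$ subject to $q(y,u,t)=0$. The g.c. points are the solutions of $q=0$, $D_yq=0$. Such a point is nondegenerate if $D_uq\ne0$ and $D_y^2q$ is nonsingular. Its index is then that of $-D_y^2q/D_uq$.

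Put $\Delta=\sum_{i=1}^d y_i^4$. Let $\Theta=\sum_{i=1}^d\pm y_i^2$ [resp., $\Theta'=\sum_{i=2}^d\pm y_i^2$] have $a$ negative signs. Consider the following models, where $s$ is small.

| Constraint $q$ | G.c. points near the origin | Indices | Rule |
|---|---|---|---|
| $\Delta+\Theta-u$ | $y=0,\ u=0$ | $a,\ a$ | (R1) |
| $\Delta+y_1^3+\Theta'-ty_1-u$ | $y=(s,0),\ t=3s^2+4s^3$ | $a,\ a+1$ | (R2) |
| $\Delta+\Theta+t-u^2$ | $y=0,\ t=u^2$ | $a,\ d-a$ | (R3) |
| $\Delta+y_1^3+\Theta'-uy_1-t$ | $y=(s,0),\ t=-2s^3-3s^4$ | $a,\ d-1-a$ | (R4) |
| $\Delta+y_1^3+\Theta'+uy_1-t$ | $y=(s,0),\ t=-2s^3-3s^4$ | $d-a,\ a+1$ | (R4) |

In the fourth row, for instance, $u=3s^2+4s^3$, and the relevant matrix is $\operatorname{diag}(6+12s,\,D^2\Theta'/s)$. Together with $t\mapsto-t$, the models give every pair allowed by Definition 2.2.

For $(u,t)=0$, each model is a sum of terms $y_i^4\pm y_i^2$ or $y_1^4+y_1^3$. Each term is negative at its nonzero critical points. So $y=0$ is the only solution of $q=0$, $D_yq=0$. The zeros of $q(\cdot,u,t)$ stay bounded for small $(u,t)$. Hence the table lists all g.c. points with $(u,t)$ small.

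Given an admissible pattern with $r\ge1$ pairs, take corresponding models $q_1,\dots,q_r$. Choose $w_1,\dots,w_r\in\mathbb R^d$ so far apart that the functions $q_l(\cdot-w_l,u,t)$ have disjoint zero sets for small $(u,t)$. With $\omega=u^2+t^2$, put

$$h(y,u,t)=\prod_{l=1}^r\omega^4\,q_l(y/\omega-w_l,\,u,\,t).\tag{7}$$

This is a polynomial. For $\omega=0$ it equals $\Delta(y)^r$. So the origin is the only feasible point with $\omega=0$, and it is a g.c. point.

Where $\omega\ne0$, the substitution $(y,u)\mapsto(y/\omega-w_l,u)$ is, for each $t$, a change of coordinates that preserves the objective. For small $\omega$, at most one factor in (7) vanishes. Hence the g.c. points with small $\omega\ne0$ are exactly the images of those of the models. They are nondegenerate with the same indices, they have $t\ne0$, and they tend to the origin as $t\to0$. So the origin is a star point with the required pattern. For $r=0$, take $h=\|y\|^2+\omega$. □

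Corollary 2.1 follows. For (b), note that in the absence of bifurcation the point is a star point with one half-branch on each side.

### Case 2. $J\ne\emptyset$

We construct manifolds $V_N$ which are simply connected exactly for $N\in H$. The pattern $\Pi_0+N\Pi_1$ will force $V_N$ to be a simply connected boundary component of $L$.

For a regular set $E$, put $G=\prod g_j$. By LICQ, there is a vector field that points strictly inward along $\partial E$. Any such field increases $G$ at interior points near $\partial E$. Its flow shows that, for small $c>0$, the set $E^c=\{x\in E\mid G(x)\ge c\}$ is a smooth manifold with boundary, homeomorphic to $E$. We call it the *rounding* of $E$. Its diffeomorphism type does not depend on $c$ or on positive factors in the $g_j$.

**Lemma 3.2.** Let $E$ be a connected regular set, and let $\theta:E\to\mathbb R/\mathbb Z$ have only nondegenerate critical points. Let $\kappa_q$ count the Kuhn–Tucker points of index $q$.

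(a) If $\theta$ has no lift to a real function, then $\kappa_0\le\kappa_1$.

(b) If it has one, then $E$ is homeomorphic to a smooth handlebody with $\kappa_q$ handles of index $q$. In particular, $\kappa_0-\kappa_1\le1$. In the case of equality, the handles of index 0 and 1 form a ball.

**Proof.** (a) Let $\tilde E=\{(x,s)\mid\theta(x)=s\bmod 1\}$, and let $a$ be a regular value of $s$. A lower level set changes its homotopy type only at Kuhn–Tucker points, by a cell of dimension QI (Ref. 13). Hence $\{s\le a+k\}$ has at least $k(\kappa_0-\kappa_1)$ components that miss $\{s\le a\}$.

Each of them meets the level $a+k$. Otherwise it would be a compact component of $\tilde E$, and thus the graph of a real lift. The number of components of this level does not depend on $k\in\mathbb N$. Let $k\to\infty$.

(b) Let $\vartheta$ be a lift. We use the barrier function $\vartheta-\epsilon\sum\log g_j$ (Ref. 14). Its critical points solve

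$$D\vartheta=\sum\mu_jDg_j,\qquad\mu_jg_j=\epsilon.$$

As $\epsilon\downarrow0$, they accumulate only at Kuhn–Tucker points. By the implicit function theorem, there is exactly one near each. Its Hessian is

$$D^2\vartheta-\sum\mu_jD^2g_j+\epsilon^{-1}\sum\mu_j^2\,Dg_j^{\top}Dg_j,$$

which is nonsingular with QI negative eigenvalues for small $\epsilon$. A sufficiently high lower level set of the barrier function is therefore the required handlebody. It is homeomorphic to $E$ by the flow used for rounding. □

**Lemma 3.3.** Let $d\ge7$, and let $H$ be recursively enumerable. There are compact connected oriented smooth $(d-1)$-manifolds $A,C$ with connected boundary $Y=\partial A=-\partial C$, an orientation-preserving diffeomorphism $\varphi$ of $Y$, and an $\ell\in\mathbb N$, such that $V_N=A\cup_{\varphi^N}C$ satisfies:

(a) if $N\notin H$, then $V_N$ is not simply connected;

(b) if $N\in H$, then $V_N$ is diffeomorphic to the boundary of a compact smooth domain $W\subset\mathbb R^d$ built from one 0-handle, $\ell$ 2-handles, and one 3-handle.

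Moreover, the mapping torus $T$ of $\varphi$ has nonzero rational Pontryagin class $p_1$.

**Proof.** By Britton's lemma, in the group

$$\langle a,b,c\mid[a^{-k}ba^k,c]=1,\ k\in4H\rangle$$

the commutator $[a^{-k}ba^k,c]$ is trivial only for $k\in4H$. By Higman's theorem (Ref. 15), this recursively presented group embeds in a finitely presented group $\mathcal G$. We include $a,b,c$ among its generators.

The Adian–Rabin construction (Ref. 16, Lemma 3.6) provides a larger finite set of generators and a finite list $\mathcal R(w)$ of relators, into which a word $w$ in the old generators is substituted at fixed places. The presented group is trivial exactly when $w=1$ in $\mathcal G$.

Add one more generator $p$. Let $\mathcal F$ be the free group on all generators, and let $r$ be its rank. Let $\mathcal R$ consist of $\mathcal R([p^{-1}bp,c])$ and $r$ copies of the empty word. Let $\psi$ be the automorphism that sends $p$ to $pa^{-1}$ and fixes the other generators. Then

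$$\mathcal G_N=\mathcal F/\langle\langle\mathcal R,\ \psi^{4N}(p)\rangle\rangle\quad\text{is trivial if and only if }N\in H.\tag{8}$$

Write $\natural$ for boundary connected sum. Let $Z_1$ be such a sum of $r$ copies of $S^1\times D^{d-2}$, so that $\pi_1(Z_1)=\mathcal F$. A handle slide realizes $\psi$ by a diffeomorphism which is the identity near some boundary point. It acts affinely on the spin structures, and its linear part is an involution of $H^1(Z_1;\mathbb Z_2)$. So its fourth power $\Phi_1$ fixes all spin structures.

On $Z_2=S^3\times D^{d-4}$, put $\Phi_2(x,z)=(x,\gamma(x)z)$. Here $\gamma:S^3\to SO(3)\subset SO(d-4)$ generates $\pi_3(SO(3))$ and equals the identity matrix on an open set. Put

$$Z=Z_1\natural Z_2,\qquad\Phi=\Phi_1\natural\Phi_2,\qquad Y=\partial Z,\qquad\varphi=\Phi|_Y.$$

Form $W'$ from $Z\times[-1,0]$ by attaching 2-handles along circles in $\operatorname{int}Z_1\times\{-1\}$ that represent $\mathcal R$. Form $W''$ from $Z\times[0,1]$ by attaching one 2-handle along a circle in $\operatorname{int}Z_1\times\{1\}$ that represents $p$. Choose the framings so that a fixed spin structure of $Z$ extends. Let $A$ and $C$ be the smoothed complements of $\operatorname{int}Z\times\{0\}$ in $\partial W'$ and $\partial W''$.

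Glue $(z,0)\in W''$ to $(\Phi^N(z),0)\in W'$. The result has boundary $V_N$ and is of the form $W_N\natural(S^3\times D^{d-3})$, where $W_N$ is a spin handlebody for the presentation (8). All handles have index at most $d-3$. So $\pi_1(V_N)=\mathcal G_N$, which proves (a).

If $\mathcal G_N$ is trivial, attach the $r$ handles for the empty words last. Their attaching circles lie in a simply connected manifold of dimension at least six. They can therefore be moved so as to cancel the 1-handles, as in Ref. 12. There remain $\ell=|\mathcal R|+1-r$ 2-handles, attached to a ball along unlinked circles. Since $W_N$ is spin, it is a sum of $\ell$ copies of $S^2\times D^{d-2}$. Hence $W_N\natural(S^3\times D^{d-3})$ embeds in $\mathbb R^d$. This proves (b).

The mapping torus $T'$ of $\Phi$ contains $S^3\times\{0\}\times S^1$, with normal bundle clutched by $\gamma$. So $p_1(T')$ is nonzero on this cycle. As $T=\partial T'$, it suffices to show that the cycle comes from $H_4(T)$, with rational coefficients.

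Since $H_4(Z)=0$, the Wang sequences reduce this to finding a $\varphi$-invariant class in $H_3(Y)$ that maps to a generator of $H_3(Z)$. For $d=7$, the map $H_3(Y)\to H_3(Z)$ is an isomorphism. For $d>7$, take $S^3\times\{z\}$, with $z\in S^{d-5}$ fixed by $SO(3)$; the sum may be formed away from this sphere. □

The next two lemmas turn a triangulation of $\partial W$ into an optimization problem. We identify a simplex with its set of vertices.

**Lemma 3.4.** Let $W\subset\mathbb R^d$ be a compact smooth domain, and let $K$ be a triangulation of $\partial W$ with smoothly embedded closed simplices. There is a regular set $Q\subset\mathbb R^d$, with one constraint $g_v$ for each vertex $v$ of $K$, whose rounding is diffeomorphic to $W$. For $\sigma\ne\emptyset$, the set $Q_\sigma$ is empty unless $\sigma$ is a simplex. If $\sigma$ is a simplex, the rounding of $Q_\sigma$ is diffeomorphic to a ball.

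**Proof.** The barycentric coordinates $\beta_v$ are Lipschitz functions on $\partial W$. On $\{\beta_v>0\}$, let $X_v(p)$ be the velocity at $p$ of the segment from $p$ to $v$. This segment lies in the smallest simplex containing $p$. So $X_v$ is a well-defined continuous vector field, and $X_v\beta_w=\delta_{vw}-\beta_w$.

Mollify in charts and patch together. Since the $X_v$ are continuous, we obtain, for each $\epsilon>0$, smooth functions $\tilde\beta_w$ with uniformly bounded derivatives, such that $|\tilde\beta_w-\beta_w|\le\epsilon$ and

$$|X_v\tilde\beta_w-\delta_{vw}+\beta_w|\le\epsilon\quad\text{on }\{\beta_v\ge1/(2d)\}.\tag{9}$$

Take a tubular neighborhood $\partial W\times[-2,2]$, with coordinates $(p,r)$, in which $W$ is given by $r\ge0$. Put $g_v=r-\tilde\beta_v(p)$, and extend $g_v$ positively on the inside and negatively on the outside. The field $\partial/\partial r$ shows that the rounding of $Q$ is diffeomorphic to $W$.

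The set $Q_\sigma$ is a graph over

$$\Omega_\sigma=\{p\mid\tilde\beta_v(p)=\max_w\tilde\beta_w(p)\text{ for all }v\in\sigma\}.$$

On $\Omega_\sigma$ we have $\beta_v\ge1/d-2\epsilon$ for $v\in\sigma$. So $\sigma$ is a simplex if $\Omega_\sigma\ne\emptyset$. For $v,w\in\sigma$, the value of $Dg_w$ on the vector $(X_v,-r)$ is $-\delta_{vw}+O(\epsilon)$ along $Q_\sigma$. This proves LICQ.

Fix a simplex $\sigma=\{v_0,\dots,v_k\}$. Let $\mathcal N$ be the set on which all $\beta_{v_i}>1/(2d)$ and all $\tilde\beta_{v_i}$ are equal. By (9),

$$(X_{v_i}-X_{v_0})(\tilde\beta_{v_j}-\tilde\beta_{v_0})=1+\delta_{ij}+O(\epsilon),\qquad1\le i,j\le k.\tag{10}$$

This matrix is nonsingular, so $\mathcal N$ is a manifold. Let $\bar X$ be the mean of the $X_{v_i}$. By (9) and (10), there is a smooth field $X=\bar X+O(\epsilon)$ tangent to $\mathcal N$. At a point of $\Omega_\sigma$ where $\tilde\beta_w=\tilde\beta_{v_0}$, with $w\notin\sigma$, we have

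$$X(\tilde\beta_{v_0}-\tilde\beta_w)=1/(k+1)+O(\epsilon).$$

Thus $X$ points strictly into $\Omega_\sigma$.

Take a chart $\xi=(a,z)$, centered at the barycenter of $\sigma$, in which $\sigma$ is given by $z=0$. On each simplex containing $\sigma$, the field $\bar X$ is the smooth image of the linear field directed to the barycenter. Hence $\bar X(\xi)=-\xi+O(\|\xi\|^2)$.

At the barycenter, the fields in (10) span the tangent space of $\sigma$. So the $a$-derivative of the equations of $\mathcal N$ is close to a fixed nonsingular matrix near that point, uniformly for small $\epsilon$. Choose a large constant $\Lambda$, then a small $\rho>0$, and then $\epsilon\ll\rho^2$. The set

$$\Omega'=\mathcal N\cap\{\|a\|<\Lambda\rho,\ \|z\|\le\rho\}$$

is a smooth graph over the ball $\|z\|\le\rho$. It lies in the relative interior of $\Omega_\sigma$, and $X$ points strictly into it.

Put $q=\sum_{w\notin\sigma}\beta_w$. A point of $\Omega_\sigma$ has distance $O(q+\epsilon)$ from the barycenter. So $q$ is at least a fixed multiple of $\rho$ on $\Omega_\sigma\setminus\Omega'$. There,

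$$X\Big(\sum_{w\notin\sigma}\tilde\beta_w\Big)=-q+O(\epsilon)$$

is negative and bounded away from zero. Every trajectory in $\Omega_\sigma\setminus\Omega'$ therefore runs from $\partial\Omega_\sigma$ to $\partial\Omega'$ in bounded time. So the rounding of $Q_\sigma$ is the ball $\Omega'$ with a collar attached. □

We call the $(d-1)$-simplices *chambers*. They correspond to the corners of $Q$.

**Lemma 3.5.** In Lemma 3.4, let $W$ be as in Lemma 3.3(b). Suppose that the chambers are colored black and white, with neighbors of opposite colors. There is a smooth $f$ whose critical points on $Q$ are nondegenerate and are exactly the following:

(a) the white corners, with all multipliers positive, and the black corners, with all multipliers negative;

(b) in the relative interior of each face $E$ of dimension at least two, including $Q$, one point of index 0 and as many points of index 1 as $E$ has white corners, with all multipliers negative;

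(c) in the interior of $Q$, in addition, $\ell$ points of index 2 and one of index 3.

**Proof.** After multiplication by positive functions, we may assume that $g_v\equiv1$ near every corner at which it is inactive. Put $f=-1+\sum g_v$ near white corners and $f=1-\sum g_v$ near black corners, summing over the active constraints. Extend $f$ along the edges with nonzero derivative, and then to a neighborhood of the edges.

Suppose that $f$ has been constructed near the faces of dimension less than $k$, where $k\ge2$. Let $E$ be a face of dimension $k$, with rounding $E^c=\{G\ge c\}$. At every point of $\partial E$ other than a white corner, there is a direction of descent pointing strictly into $E$. So, for small $c$ and away from the white corners, $Df$ is not a nonnegative multiple of $DG$ on $\{0<G\le c\}$.

Near a white corner, $E$ has coordinates $x_1,\dots,x_k\ge0$ with $G=\prod x_i$ and $f=-1+s$, where $s=\sum x_i$. Put $y=x-(s/k)(1,\dots,1)$. The axis $y=0$ meets $\partial E^c$ at $s_1=kc^{1/k}$. For $s<2s_1$, replace $f$ by

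$$-1+s-\phi(s)\,\zeta(\|y\|^2).\tag{11}$$

Here $\phi=0$ for $s\le s_1/2$, $\phi''>0$ for $s>s_1/2$, and $\phi'(s_1)>1$. Further, $\zeta(0)=1$, $\zeta'<0$ on $[0,\rho)$, and $\zeta=0$ on $[\rho,\infty)$. For small $\rho$, nothing changes near $\partial E$, and (11) fits with the old function on a neighborhood of $\{G\le c\}$. We retain $f$ only on this neighborhood.

The function (11) has exactly one interior critical point. It is given by $y=0$, $\phi'(s)=1$, lies in $\{G<c\}$, and has index 1.

Moreover, $Df$ is now nowhere on $\partial E^c$ a nonnegative multiple of $DG$. On the axis, this follows from $\partial f/\partial s<0$. Off the axis, $Df\ne0$, and the direction $-y$ does not increase $f$, while it increases $\log G$ at the rate $(s/k)\sum x_i^{-1}-k>0$.

Hence $\partial E^c$ has a collar in $E^c$, with inward coordinate $\tau\in[0,1]$, on which $\partial f/\partial\tau<0$. Choose a Morse function $\xi$ on $E^c$ which equals $-\tau$ on the collar and is less than $-1$ elsewhere. For $E\ne Q$, it can have a minimum as its only critical point. For $E=Q$, use the handles of $W$.

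Extend $f$ from the collar to $E^c$, constant near each critical point of $\xi$. Add a large multiple of $\psi\circ\xi$, where $\psi=0$ on $[-1/2,0]$ and $\psi'>0$ below $-1/2$. The critical points in $E^c$ are then those of $\xi$, with the same indices.

Finally, if $E=Q_\sigma$ with $\sigma\ne\emptyset$, extend $f$ to a neighborhood of $E$. Subtract a large multiple of $\sum_{v\in\sigma}g_v$, cut off near the new critical points. This makes their multipliers negative and leaves $f|_E$ unchanged. □

**The patterns.** Take $A,C,Y,\varphi$ from Lemma 3.3. Put $B=Y\times[0,1]$, and identify its ends with $Y$ by $y\mapsto(y,0)$ and $y\mapsto(\varphi(y),1)$. Then $V_N$ is a chain consisting of $A$, followed by $N$ copies of $B$, followed by $C$.

Triangulate $Y$ smoothly, extend the triangulation over $A,B,C$ (Ref. 17, Theorem 10.6), and subdivide barycentrically twice. The boundaries are then full subcomplexes, and the closed stars of the two ends of $B$ are disjoint. We obtain a triangulation $K_N$ of $V_N$.

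Order the vertices of a chamber by the dimensions of the simplices of which they are the barycenters. Color the chamber white if this order agrees with the orientation, and black otherwise. Neighbors have opposite colors, and all copies of $B$ are colored alike.

Identify the four copies of $Y$ in the disjoint union of $A,B,C$. This gives a simplicial complex $\mathcal K$, independent of $N$. Let $J'$ be its vertex set, and put $J=J'\cup\{0\}$. The natural map $K_N\to\mathcal K$ gives each simplex a *label* $S\subset J'$. Adjacent vertices have different labels.

Let $\nu(S)$ count the simplices of $K_N$ with label $S$, and put $\nu(\emptyset)=1$. Let $\nu_0(S)$ count the white chambers of $K_N$ whose label contains $S$. Our pattern has only right half-branches. Their active sets $S$ are simplices of $\mathcal K$ or empty, and their numbers are as follows.

| Active set | Multipliers | Half-branches |
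|---|---|---|
| white chamber | all positive | $\nu(S)$ |
| black chamber | all negative | $\nu(S)$ |
| $d-1$ elements | | none |
| at most $d-2$ elements | all negative | $\nu(S)$ of index 0, $\nu_0(S)$ of index 1 |
| empty, in addition | | $\ell$ of index 2, one of index 3 |

These numbers are affine in $N$, with nonnegative integer coefficients. This defines $\Pi_0+N\Pi_1$.

**Proof of Theorem 2.3(a).** Let $N\in H$. Apply Lemmas 3.4 and 3.5 to $W$ and $K_N$. For $j\in J'$, let $g_j$ be the product of the $g_v$ with label $j$. At each point of $Q$, at most one factor vanishes. So the $g_j$ define $Q$ in a neighborhood of $Q$, and the critical points of $f$ are counted by the table.

Decrease one constraint, say $g_1$, away from $Q$, so that the feasible set in $\mathbb R^d$ is exactly $Q$. After scaling, $Q\subset\{\|x\|<1/2\}$. Approximate all data by polynomials in the $C^2$ norm on $\|x\|\le2$. Then subtract $\|x\|^{2e}$ from $g_1$, with $2e$ larger than all other degrees. For large $e$, this is $C^2$-small on $\|x\|\le1/2$, and it makes $g_1$ negative for $\|x\|\ge2$. LICQ and nondegeneracy are stable, so the g.c. points are still counted by the table.

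Now consider the polynomial family with objective $t^{2e}f(x/t)$ and constraints

$$t^{2e}g_j(x/t)\ge0\quad(j\in J'),\qquad g_0(x,t)=t\ge0.$$

Here $M(t)$ is empty for $t<0$, and $M(0)=\{0\}$. For $t>0$, the problem is a scaled copy of the one just constructed. The origin is a g.c. point, since $D_xg_0=0$. So it is a star point with pattern $\Pi_0+N\Pi_1$. If $m>0$, add $m$ variables and constrain them to vanish. □

**Proof of Theorem 2.3(b).** Suppose that $\Pi_0+N\Pi_1$ occurs, and take $(L,\theta)$ from Lemma 3.1. We show that $N\in H$.

Label the faces of $L$ by their active sets. The label of a corner is a chamber of $\mathcal K$. We note that

$$\text{every face on which }\theta\text{ has a real lift contains a corner.}\tag{12}$$

Indeed, a maximizer of the lift is a critical point of index $d-|S|$, where $S$ is its active set. By the table, it is a corner.

*Step 1. Edges.* Let $S$ be a nonempty simplex of $\mathcal K$. If $S\not\subset Y$, the chambers containing $S$ form its only *model star*. If $S\subset Y$, they form four half-stars. Two lie before $Y$, in $A$ and at the end of $B$. Two lie after $Y$, at the beginning of $B$ and in $C$. A *model star* of $S$ is then the union of one half-star before $Y$ and one after $Y$.

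An edge of $L$ that starts at a corner has no critical point in its relative interior. So $\theta$ is strictly monotone along it, and it ends at a corner of the opposite color. If the label of the edge is not in $Y$, the two corners therefore carry the two different chambers containing that label. If it is in $Y$, one of the chambers lies before $Y$ and the other after $Y$.

Each half-star, and each model star with $S\not\subset Y$, is connected across $(d-2)$-simplices that contain $S$ and do not lie in $Y$. Following edges, we conclude that a component of $L_S$ with one corner has corners with all labels of some model star of $S$.

Consequently, at most $\nu(S)$ components of $L_S$ contain a corner. For $S\not\subset Y$, this holds because each chamber containing $S$ occurs $\nu(S)$ times. For $S\subset Y$, the two half-stars on either side are available $1$ and $N$ times, and $\nu(S)=N+1$. If the bound is attained, no corner is left over. Each of these components then has exactly the corners of one model star, each label occurring once.

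*Step 2. Higher faces.* Let $1\le|S|\le d-2$. The Kuhn–Tucker points of $\theta$ on $L_S$ are its white corners and the critical points with active set $S$. Summing over the components of $L_S$ gives

$$\sum(\kappa_0-\kappa_1)=\big(\nu(S)+\nu_0(S)\big)-\nu_0(S)=\nu(S).\tag{13}$$

By Lemma 3.2, at least $\nu(S)$ components have a real lift and satisfy $\kappa_0-\kappa_1=1$. They are balls, since no higher indices occur. They contain corners by (12). So the bound in Step 1 is attained, and these are all the components of $L_S$ that contain a corner.

Call a face with nonempty label a *cell* if it contains a corner. We have shown that every cell is a ball on which $\theta$ lifts, and that its corners form exactly one model star. For edges and corners, this is immediate.

By (12), the faces of a cell are cells. Let a cell with label $S$ have a corner whose label contains $S'\supset S$. Then it contains exactly one cell with label $S'$, because its corners with labels containing $S'$ form just one model star of $S'$.

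*Step 3. The boundary.* The cells form a regular cell complex $\mathcal C$, which is a union of components of $\partial L$. A cell with label $S$ lies in exactly one cell with label $S''$, for each nonempty $S''\subset S$. We can therefore form the dual complex $\mathcal C^*$, with one simplex for each cell. It is homeomorphic to $\mathcal C$, since both have the same barycentric subdivision.

By Step 2, the label map $\mathcal C^*\to\mathcal K$ sends the open star of each simplex homeomorphically onto an open model star. Cutting $\mathcal C^*$ along the preimage of $Y$ thus gives coverings of $A$, $B$, $C$. Counting corners, we find that they have $1$, $N$, $1$ sheets.

A connected covering of $B$ has the form $\tilde Y\times[0,1]$. Starting from the single copy of $A$, we therefore pass through some number $N'\le N$ of one-sheeted copies of $B$ and arrive at $C$. This component is $V_{N'}$. Every other component is a finite covering of the mapping torus $T$.

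By Lemma 3.3, such a covering has $p_1\ne0$ rationally, because a finite covering induces an injection in rational cohomology. On the other hand, every component of $\partial L$ is homeomorphic to a boundary component of the rounding of $L$. This is a smooth manifold with stably trivial tangent bundle, by Lemma 3.1(a). Rational Pontryagin classes are invariant under homeomorphisms (Ref. 18). So there is no other component. Hence $N'=N$, and $\mathcal C$ is homeomorphic to $V_N$.

*Step 4. The interior.* Equation (13) also holds for $S=\emptyset$, with $\nu(\emptyset)=1$. By Lemma 3.2, some component $E$ of $L$ has a real lift and is homeomorphic to a ball with handles of index 2 and 3 attached. Since $3\le d-3$, its boundary is connected and simply connected. By (12), $\partial E$ contains a corner, so $\partial E=\mathcal C$. Thus $V_N$ is simply connected, and Lemma 3.3(a) gives $N\in H$. □

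## 4. Final Remarks

The proof of Theorem 2.1 uses (S2) at only two parameter values. Hence, for $J=\emptyset$ and under (S1) alone, the relations (2) hold between the g.c. points in $U$ of $P(t_-)$ and $P(t_+)$, provided that $t_-<\bar t<t_+$ are sufficiently close to $\bar t$ and these points are nondegenerate.

For polynomial data, the class of sets $H$ in Theorem 2.3 cannot be enlarged. For a given degree, the existence of a star point with a given pattern is a first-order statement about real numbers, so it is decidable by Tarski's theorem. The patterns of polynomial families therefore form a recursively enumerable set.

Theorem 2.3 gives no useful bound on $|J|$, and its examples violate the Mangasarian–Fromovitz condition at the star point. We have not determined the possible patterns with inequality constraints for $d\le6$, for small nonempty $J$, or under that condition.
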